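# A SHORT CONVERGENCE PROOF FOR KONNOV'S ADAPTIVE PENALTY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Konnov's convergence theorem for the adaptive penalty method for limit variational inequalities in $\mathbb R^n$. As in the original theorem, the set-valued cost mapping is approximated by continuous gradients, the constraints by convex ones, and coercivity conditions are imposed, but no monotonicity. We test the gap function along a segment. The resulting inequality leads both to finite termination of each stage and to a single estimate showing that limit points exist, are feasible, and solve the problem. We use no subdifferential calculus, no continuity of the direction mapping, and no general convergence theorem for descent methods.

*2020 Mathematics Subject Classification.* 90C33, 65K15, 90C30.

*Key words and phrases.* Variational inequality, limit problems, penalty method, gap function, Armijo line-search.

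## 1. Preliminaries

Let $V,W\subseteq\mathbb R^n$ be closed convex sets, and let $G$ assign a nonempty set $G(x)\subseteq\mathbb R^n$ to each point $x$ of $D=V\cap W$. The *variational inequality* (VI) considered here asks for a point $x^*\in D$ such that

$$\exists g^*\in G(x^*),\quad \langle g^*,u-x^*\rangle\ge0\quad\forall u\in D. \tag{1.1}$$

In a *limit* problem these data are known only through approximations: sets $V_l$ for $V$, gradient mappings $G_l$ for $G$, and penalty functions $P_l$ for $W$. Given a penalty parameter $\tau_l>0$, they define the mixed variational inequality of finding $x\in V_l$ such that

$$\langle G_l(x),y-x\rangle+\tau_l[P_l(y)-P_l(x)]\ge0\quad\forall y\in V_l. \tag{1.2}$$

Penalty methods for non-monotone limit problems were developed in [7, 8], and a two-level version in [11]. In [10], Konnov proposed solving (1.2) by the composite descent method of [9] until a gap function falls below a tolerance. His main result [10, Theorem 4.3] holds under the approximation and coercivity conditions (B1)–(B7) recalled in Section 4. It says that (1.2) is solvable, that each stage is finite, and that the outputs have limit points, all of which solve (1.1). The tolerances must tend to zero and the penalty parameters to infinity, but their rates need not be related.

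The only proof known to us is the original one. It uses Clarke's chain rule [3], the equivalence of three stationary problems, an optimality condition for the direction finding problem, Hogan's continuity results [5], and a convergence theorem for an abstract descent scheme [6, Theorem 9.15]. With these tools it shows that the inner iterates accumulate at stationary points, and then deduces finite termination from continuity of the gap function.

We prove the whole theorem without these tools. There are two simplifications.

(i) The limiting behaviour of the inner method need not be studied. Until the method stops, the pair formed by an iterate and its trial point lies in an explicit compact set disjoint from the diagonal. Hence every step lowers the penalized function by at least a fixed amount.

(ii) The stopping test can be applied directly to a point on the segment from the output to a feasible comparison point. This gives one estimate, which does not involve the search direction. A single passage to the limit in it yields feasibility and (1.1) together.

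The elementary devices we use have precedents. Regularized gap functions go back to Fukushima [4], among others. The function $\Delta$ below is a model improvement in the terminology of [12], and shortening a trial step by convexity is standard in composite optimization; see [2, 14]. The closest results to our Proposition 3.1 are [1, Proposition 4.1] and [13, Proposition 20], which show directly that the model decrease tends to zero under a different Armijo test. The use of (B4), (B5) and (B7) in Section 4 follows [10]. No result of these papers is assumed below.

## 2. Auxiliary properties of the gap function

In this section and the next we work with a single penalized problem. Vector inequalities and the positive part $[\,\cdot\,]_+$ are taken componentwise. Fix $\tau>0$ and $\alpha>0$, and assume the following.

**(A1)** The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f:X\to\mathbb R$ has a continuous gradient $f'$ on $X$.

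**(A2)** The mapping $H:\mathbb R^n\to\mathbb R^m$ is continuous and its components are convex.

Put $P(x)=\frac12\|[H(x)]_+\|^2$. This function is convex, since $s\mapsto[s]_+^2$ is convex and non-decreasing. For $x\in X$ and $y\in\mathbb R^n$ let

$$\Delta(x,y)=\langle f'(x),x-y\rangle+\tau\langle[H(x)]_+,H(x)-H(y)\rangle .$$

The gap function of [10] is

$$\varphi(x)=\max_{y\in X}\left\{\Delta(x,y)-(2\alpha)^{-1}\|x-y\|^2\right\}. \tag{2.1}$$

The expression in braces is continuous and strongly concave in $y$, so it has a unique maximizer $y(x)$ on $X$.

Whenever a pair $(x,y)$ is given, we write $x_t=x+t(y-x)$. Since $\Delta(x,\cdot)$ is concave and $\Delta(x,x)=0$,

$$\Delta(x,x_t)\ge t\Delta(x,y)\quad\forall t\in[0,1]. \tag{2.2}$$

Using $x_t$ as a competitor in (2.1), we obtain the basic inequality

$$\varphi(x)\ge t\Delta(x,y)-\frac{t^2}{2\alpha}\|x-y\|^2\quad\forall x,y\in X,\ t\in[0,1]. \tag{2.3}$$

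We use it once near $t=1$ and once near $t=0$.

**Lemma 2.1.** *Assume (A1) and (A2). Let $x\in X$ and $c=1+(2\alpha)^{-1}$.*

(i) *We have $\Delta(x,y(x))\ge\alpha^{-1}\|x-y(x)\|^2$.*

(ii) *If $\varphi(x)\le\varepsilon$ with $0<\varepsilon\le1$, then every $y\in X$ with $P(y)=0$ satisfies*

$$\langle f'(x),x-y\rangle+2\tau P(x)\le c\sqrt\varepsilon\,(1+\|x-y\|). \tag{2.4}$$

*Proof.* (i) For $y=y(x)$, the right side of (2.3) equals $\varphi(x)$ at $t=1$. It therefore attains its maximum over $[0,1]$ at $t=1$, and its derivative there is non-negative. This is the assertion.

(ii) Since $H(y)\le0$ and $\langle[H(x)]_+,H(x)\rangle=2P(x)$, the left side of (2.4) is at most $\Delta(x,y)$. Put $r=\|x-y\|$ and take $t=\sqrt\varepsilon/(1+r)$ in (2.3). Then

$$\Delta(x,y)\le\frac{\varepsilon}{t}+\frac{tr^2}{2\alpha}\le c\sqrt\varepsilon\,(1+r).\qquad\square$$

## 3. Descent method for a fixed penalized problem

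Set $\mu=f+\tau P$. We state the composite descent method of [9, 10] together with the stopping test under which it is run in [10].

**Method (CD).** The input consists of $x^0\in X$, $\varepsilon>0$ and $\beta,\gamma\in(0,1)$. For $k=0,1,\dots$, stop and return $x^k$ if $\varphi(x^k)\le\varepsilon$. Otherwise put $d^k=y(x^k)-x^k$, let $\lambda_k$ be the first of the numbers $t=1,\gamma,\gamma^2,\dots$ for which

$$\mu(x^k)-\mu(x^k+td^k)\ge\beta t\|d^k\|^2, \tag{3.1}$$

and put $x^{k+1}=x^k+\lambda_kd^k$.

The additional stop at $d^k=0$ in [10] is covered by this test, since then $\varphi(x^k)=0$. As usual, $f$ is called *coercive* on $X$ if $f(x)\to+\infty$ as $\|x\|\to\infty$ in $X$.

**Proposition 3.1.** *Assume (A1) and (A2), let $f$ be coercive on $X$, and let $\alpha\beta<1$. Then every line-search in Method (CD) is finite, and the method stops after finitely many iterations.*

*Proof.* We may suppose that $\varphi(x^0)>\varepsilon$. Since $\mu$ is continuous and $\mu\ge f$, the set $L=\{x\in X\mid\mu(x)\le\mu(x^0)\}$ is compact. Consider the closed set

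$$K=\left\{(x,y)\in L\times X\ \middle|\ \Delta(x,y)\ge\varepsilon,\ \ \Delta(x,y)\ge\alpha^{-1}\|x-y\|^2\right\}.$$

By (2.1) and Lemma 2.1(i), it contains $(x,y(x))$ whenever $x\in L$ and $\varphi(x)>\varepsilon$.

Let $M$ be the maximum of $\Delta(x,v)$ over $x\in L$ and $v\in\mathbb R^n$ with $\|v-x\|\le1$. If $(x,y)\in K$ and $r=\|x-y\|>1$, then (2.2) with $t=1/r$ gives $M\ge\Delta(x,y)/r\ge r/\alpha$. Hence $K$ is compact. Since $\Delta(x,x)=0<\varepsilon$, the minimum $\rho$ of $\|x-y\|$ on $K$ is positive.

Next we find one step size that passes the test (3.1) on all of $K$. For $(x,y)\in K$ and $t\in(0,1]$,

$$\begin{aligned}
f(x)-f(x_t)&=t\langle f'(x_s),x-y\rangle\quad\text{for some }s\in(0,t),\\
P(x)-P(x_t)&\ge\langle[H(x_t)]_+,H(x)-H(x_t)\rangle\ge t\langle[H(x_t)]_+,H(x)-H(y)\rangle .
\end{aligned}$$

The first line is the mean value theorem. The second uses the gradient inequality for the convex function $\frac12\|[\,\cdot\,]_+\|^2$ at $H(x_t)$, followed by convexity of the components of $H$.

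All segments $[x,y]$ with $(x,y)\in K$ lie in one compact subset of $X$, on which $f'$ and $H$ are bounded and uniformly continuous. Thus $f'(x_s)\to f'(x)$ and $[H(x_t)]_+\to[H(x)]_+$ uniformly on $K$ as $t\to0$. Adding $\tau$ times the second line to the first, we get

$$\mu(x)-\mu(x_t)\ge t\,[\Delta(x,y)-\omega(t)]\quad\forall(x,y)\in K,$$

where $\omega(t)$ does not depend on $(x,y)$ and tends to $0$ with $t$. Choose an integer $j\ge0$ with $\omega(\gamma^j)\le(1-\alpha\beta)\varepsilon$. For $t=\gamma^j$, the two inequalities defining $K$ give in turn

$$\mu(x)-\mu(x_t)\ge t\alpha\beta\,\Delta(x,y)\ge\beta t\|x-y\|^2\quad\forall(x,y)\in K.$$

Consequently, if $x^k\in L$ and the method does not stop at $x^k$, then the line-search ends with $\lambda_k\ge\gamma^j$, and

$$\mu(x^{k+1})\le\mu(x^k)-\beta\gamma^j\rho^2.$$

In particular $x^{k+1}\in L$, so by induction this decrease occurs at every step. Since $\mu$ is bounded below on $L$, there are only finitely many steps. $\square$

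## 4. Convergence of the adaptive penalty method

We return to VI (1.1) and recall the hypotheses of [10], keeping their labels.

**(B1)** The sets $V_l$ are nonempty, closed and convex, and converge to $V$ in the sense of Kuratowski. That is, the limit of any convergent sequence of points $v^{l_s}\in V_{l_s}$, $l_s\to\infty$, lies in $V$, and every point of $V$ is the limit of some sequence $v^l\in V_l$.

**(B2)** Each $G_l:V_l\to\mathbb R^n$ is continuous and is the gradient of a function $f_l:V_l\to\mathbb R$. If $y^l\in V_l$ and $y^l\to\bar y$, then $G_l(y^l)$ converges to some $\bar g$, and $\bar g\in G(\bar y)$ when $\bar y\in D$.

**(B3)** $P_l(x)=\frac12\|[H_l(x)]_+\|^2$, where $H_l:\mathbb R^n\to\mathbb R^m$ is continuous and has convex components.

**(B4)** The relations $v^{l_s}\in V_{l_s}$, $v^{l_s}\to\bar w$ and $\liminf_{s\to\infty}P_{l_s}(v^{l_s})=0$ imply $\bar w\in W$.

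**(B5)** Every $u\in D$ is the limit of a sequence $u^l\in V_l$ with $P_l(u^l)=0$ for all large $l$.

**(B6)** Each $f_l$ is coercive on $V_l$.

**(B7)** For some $\alpha'>0$ and $\bar u\in D$, the relations $u^l,v^l\in V_l$, $u^l\to\bar u$ and $\|v^l\|\to\infty$ imply

$$\liminf_{l\to\infty}\frac{\langle G_l(v^l),u^l-v^l\rangle}{\|u^l-v^l\|}\le-\alpha'.$$

In [10] the inclusion in (B2) is written for every limit $\bar y$; we need it only on $D$.

By (B1)–(B3), the data

$$X=V_l,\qquad f=f_l,\qquad H=H_l,\qquad\tau=\tau_l \tag{4.1}$$

satisfy (A1) and (A2). Denote their gap function (2.1) by $\varphi_l$.

**Method (APM).** The input consists of a point $z^0$, numbers $\alpha>0$ and $\beta,\gamma\in(0,1)$, and positive sequences $\{\varepsilon_l\}$ and $\{\tau_l\}$. Stage $l=1,2,\dots$ runs Method (CD) with the data (4.1) and $\varepsilon=\varepsilon_l$, starting from the projection of $z^{l-1}$ onto $V_l$. Its output is $z^l$, so that $z^l\in V_l$ and $\varphi_l(z^l)\le\varepsilon_l$.

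**Theorem 4.1** (Konnov [10, Theorem 4.3])**.** *Assume (B1)–(B7), and let $\varepsilon_l\to0$, $\tau_l\to+\infty$ and $\beta<\alpha^{-1}$. Then:*

(i) *problem (1.2) is solvable for every $\tau_l>0$;*

(ii) *every stage of Method (APM) ends after finitely many iterations;*

(iii) *the sequence $\{z^l\}$ has a limit point, and each of its limit points solves VI (1.1).*

*Proof.* (i) By (B6), the continuous function $f_l+\tau_lP_l$ has a minimizer $x$ on $V_l$. For $y\in V_l$ and $t\in(0,1]$, minimality of $x$ and convexity of $P_l$ give

$$0\le t^{-1}[f_l(x_t)-f_l(x)]+\tau_l[P_l(y)-P_l(x)].$$

Letting $t\to0$ yields (1.2).

(ii) In view of (B6), this is Proposition 3.1 for the data (4.1).

(iii) Let $u\in D$ and take $u^l\to u$ as in (B5). For all large $l$, Lemma 2.1(ii) gives

$$\langle G_l(z^l),u^l-z^l\rangle\ge2\tau_lP_l(z^l)-c\sqrt{\varepsilon_l}\,(1+\|u^l-z^l\|). \tag{4.2}$$

If $\{z^l\}$ had no limit point, then $\|z^l\|\to\infty$. Taking $u=\bar u$ in (4.2) and dropping the non-negative penalty term, we would get

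$$\liminf_{l\to\infty}\frac{\langle G_l(z^l),u^l-z^l\rangle}{\|u^l-z^l\|}\ge0,$$

contrary to (B7).

Now let $z^{l_s}\to\bar z$ be any convergent subsequence. By (B1), $\bar z\in V$, and there are points $y^l\in V_l$ with $y^l\to\bar z$. Replace the terms $y^{l_s}$ of this sequence by $z^{l_s}$. Then (B2) shows that $G_{l_s}(z^{l_s})$ converges to some $\bar g$, which lies in $G(\bar z)$ provided $\bar z\in D$. Passing to the limit in (4.2), we obtain

$$\langle\bar g,u-\bar z\rangle\ \ge\ 2\limsup_{s\to\infty}\tau_{l_s}P_{l_s}(z^{l_s})\ \ge\ 0\quad\forall u\in D. \tag{4.3}$$

The choice $u=\bar u$ shows that the upper limit is finite. Since $\tau_l\to\infty$, it follows that $P_{l_s}(z^{l_s})\to0$, so $\bar z\in W$ by (B4). Thus $\bar z\in D$ and $\bar g\in G(\bar z)$, and (4.3) says that $\bar z$ solves (1.1). $\square$

Admissible parameters can always be chosen, so the existence result [10, Corollary 4.4] follows as well.

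**Corollary 4.2.** *Under (B1)–(B7), VI (1.1) is solvable.*

**Remark 4.3.** The proof of (iii) applies to any points $z^l\in V_l$ with $\varphi_l(z^l)\le\varepsilon_l$, however they are computed. Taking $u=\bar z$ in (4.3) shows in addition that $\tau_lP_l(z^l)\to0$ along every convergent subsequence. If (B7) is required along every subsequence of indices, the same argument excludes $\|z^{l_s}\|\to\infty$, so the whole sequence $\{z^l\}$ is bounded.

## 5. Conclusions

We have proved all three assertions of Konnov's theorem under its original hypotheses, for the same method and the full range $\beta<\alpha^{-1}$. The tools are convexity, compactness and the mean value theorem. Near $t=1$, inequality (2.3) confines the inner iterations to a compact set on which the decrease is uniform. Near $t=0$, it gives estimate (4.2). The constant $c$ in that estimate depends only on $\alpha$, which explains why the penalty, accuracy and approximation parameters need no coordination.

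## References

[1] S. Bonettini, I. Loris, F. Porta and M. Prato, *Variable metric inexact line-search based methods for nonsmooth optimization*, SIAM J. Optim. **26** (2016), 891–921. Numbering as in arXiv:1506.00385.

[2] C. Cartis, N. I. M. Gould and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim. **21** (2011), 1721–1739.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley and Sons, New York, 1983.

[4] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Program. **53** (1992), 99–110.

[5] W. W. Hogan, *Point-to-set maps in mathematical programming*, SIAM Review **15** (1973), 591–603.

[6] I. V. Konnov, *Nonlinear Optimization and Variational Inequalities*, Kazan Univ. Press, Kazan, 2013 [in Russian].

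[7] I. V. Konnov, *Application of penalty methods to non-stationary variational inequalities*, Nonlinear Anal. **92** (2013), 177–182.

[8] I. V. Konnov, *An inexact penalty method for non stationary generalized variational inequalities*, Set-Valued Var. Anal. **23** (2015), 239–248.

[9] I. V. Konnov, *An approximate penalty method with descent for convex optimization problems*, Russian Math. (Iz. VUZ) **63** (2019), 41–55.

[10] I. V. Konnov, *Adaptive penalty method for limit variational inequalities*, Pure Appl. Funct. Anal. **6** (2021), 1347–1360.

[11] I. V. Konnov and Salahuddin, *Two-level iterative method for non-stationary mixed variational inequalities*, Russian Math. (Iz. VUZ) **61** (2017), 44–53.

[12] Y. Malitsky and P. Ochs, *Model function based conditional gradient method with Armijo-like line search*, arXiv:1901.08087, 2019.

[13] P. Ochs, J. Fadili and T. Brox, *Non-smooth non-convex Bregman minimization: unification and new algorithms*, J. Optim. Theory Appl. **181** (2019), 244–278. Numbering as in arXiv:1707.02278.

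[14] P. Tseng and S. Yun, *A coordinate gradient descent method for nonsmooth separable minimization*, Math. Program. **117** (2009), 387–423.
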